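\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bL}{\boldsymbol{\Lambda}}

\begin{document}
\title{Antenna Thresholds of the $K$-User GSVD for MIMO-NOMA Communications with Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one precoder and unitary receivers, the generalized singular value decomposition (GSVD) turns a two-user multiple-input multiple-output (MIMO) downlink into parallel scalar non-orthogonal multiple access (NOMA) subchannels. In this paper, the decomposition is extended to $K$ users. Suppose that $N$ transmit antennas must create $S$ subchannels shared by all users, each of whom has at least $S$ antennas. Under Rician fading with arbitrary line-of-sight components, this is possible almost surely if $N\ge\lceil K/2\rceil(S-1)+1$, and with positive probability if and only if $N\ge K(S-1)/2+1$. For even $K$ the two thresholds coincide, and for large $K$ they are about half of what successive orthogonalization requires. The precoder is the endpoint of a curve with an explicit starting point. In addition, any $K$ matrices of full column rank $N$ are shown to admit $\lceil N/\lceil K/2\rceil\rceil$ shared subchannels. On a nonempty open set of such matrices no more are possible, and symbol extensions of any length add less than one subchannel per channel use.
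\end{abstract}

\begin{IEEEkeywords}
Dyson's identity, Euler class, generalized singular value decomposition (GSVD), multiple-input multiple-output (MIMO), non-orthogonal multiple access (NOMA), Rician fading, simultaneous diagonalization.
\end{IEEEkeywords}

\section{Introduction}
Superposition coding with successive interference cancellation (SIC) is optimal on scalar Gaussian broadcast channels. For this reason, many multiple-input multiple-output (MIMO) non-orthogonal multiple access (NOMA) schemes first reduce the channel to scalar ones. For two users, the generalized singular value decomposition (GSVD) \cite{PS} does so with unitary receivers, which lose no information. The resulting rates were analyzed for Rayleigh fading in \cite{Chen}, for Rician fading by Rao, Ding, Cumanan and Dai \cite{Rao}, and for surface-assisted channels in \cite{Wang}. When there are more than two users, \cite{Rao} and \cite{Wang} suggest serving pairs on orthogonal resources, and three generic matrices indeed have no complete GSVD. The existing substitutes give up part of the structure. The higher-order GSVD \cite{HO} has non-unitary left factors, and the decompositions in \cite{Khina} are triangular. This leaves a basic question: how many scalar subchannels can $K$ users share if both diagonal channels and unitary receivers are kept?

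The main difficulty is that the precoding vectors must be orthogonal with respect to $K$ Hermitian forms at once. Choosing $S$ vectors one after another works when the number of transmit antennas satisfies $N\ge K(S-1)+1$. This is the argument of Knill, Laflamme and Viola \cite{KLV} for classical codes under quantum noise. Taking a generalized eigenvector at each step lowers the requirement to $(K-1)(S-1)+1$. Counting equations suggests that about half as many antennas might suffice. For interference alignment, such counts can be justified by complex algebraic geometry \cite{BCT}. Here the equations contain the unknowns together with their conjugates, and for odd $K$ the count turns out not to guarantee a solution. A topological obstruction is therefore used. Euler classes were applied to zero patterns under unitary similarity by An and {\DJ}okovi\'c \cite{AD}, and to real orthonormal frames by Blagojevi\'c and Karasev \cite{BK}. Topological arguments and Dyson's identity appear together in \cite{KP}. These are the closest precedents for the method. The contributions of this paper, with $p=\lceil K/2\rceil$, are as follows:
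\begin{itemize}
\item Under Rician fading, with at least $S$ antennas per user, $S$ shared subchannels exist almost surely if $N\ge p(S-1)+1$. They exist with positive probability if and only if $N\ge K(S-1)/2+1$. This answers the question completely for even $K$. Subchannels shared by only some of the users are also treated.
\item For $K=2p$ and $N=p(S-1)+1$, there are almost surely at least $(pS)!/((p!)^SS!)$ inequivalent decompositions. A path-following process reaches one with probability one.
\item For channels of full column rank, the number of shared subchannels that can always be guaranteed is exactly $\lceil N/p\rceil$, for every $K\ge2$. Symbol extensions improve this guarantee by less than one per channel use. As a by-product, the bound $\lceil N/K\rceil$ of \cite{KLV} is replaced by the optimal one.
\end{itemize}

\section{System Model}
A base station with $N$ antennas serves $K\ge2$ users, and user $k$ has $M_k$ antennas. Its channel is $\m H_k=\bar{\m H}_k+\widetilde{\m H}_k\in\C^{M_k\times N}$. The line-of-sight (LoS) matrix $\bar{\m H}_k$ is deterministic and arbitrary, and the entries of all $\widetilde{\m H}_k$ are independent $\mathcal{CN}(0,1)$ variables.\footnote{Except in Remark \ref{gain}, the only property used is that the channels have an everywhere positive joint density. Path losses and nonsingular correlations, also between users, are therefore covered.} With a precoder $\m V=(\m v_1,\dots,\m v_S)\in\C^{N\times S}$, user $k$ receives
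\begin{equation}
\m y_k=\m H_k\m V\m x+\m n_k,\qquad \m n_k\sim\mathcal{CN}(\m 0,\m I).
\end{equation}
Throughout, $\m W_k=\m H_k^H\m H_k$ and $p=\lceil K/2\rceil$.

\begin{definition}
A pattern is a family of sets $\cS_1,\dots,\cS_K$ whose union is $\{1,\dots,S\}$. A matrix $\m V$ with unit-norm columns is a $K$-user GSVD with this pattern if, for every $k$,
\begin{equation}\label{def}
\m V^H\m W_k\m V=\mathrm{diag}\{\sigma_{k,1}^2,\dots,\sigma_{k,S}^2\},
\end{equation}
where $\sigma_{k,j}>0$ for $j\in\cS_k$ and $\sigma_{k,j}=0$ otherwise. If $\cS_k=\{1,\dots,S\}$ for all $k$, then $\m V$ is called a $K$-user GSVD of order $S$.
\end{definition}

Summing (\ref{def}) over $k$ shows that $\m V$ has linearly independent columns. Order $S$ requires $S\le\min_kM_k$, and it means that there are unitary matrices $\m U_k$ with
\begin{equation}
\m U_k\m H_k\m V=\begin{pmatrix}\mathrm{diag}\{\sigma_{k,1},\dots,\sigma_{k,S}\}\\ \m O\end{pmatrix}.
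\end{equation}
After applying $\m U_k$, user $k$ observes $\sigma_{k,j}x_j+n_{k,j}$ with independent noises. Let $P_{k,j}$ be its power on subchannel $j$, and let $Q_{k,j}$ be the total power of the users with larger gains there, with ties broken by index. Then SIC gives the rate
\begin{equation}
R_k=\sum_{j=1}^S\log\left(1+\frac{\sigma_{k,j}^2P_{k,j}}{1+\sigma_{k,j}^2Q_{k,j}}\right).
\end{equation}
For $K=2$ and $S=N$, this is the usual GSVD-NOMA scheme. In general, $\m V$ need not be square.

\section{Feasibility Analysis}
The system to be solved is
\begin{equation}\label{sys}
\m v_i^H\m W_k\m v_j=0,\quad 1\le i<j\le S,\quad 1\le k\le K.
\end{equation}
It depends only on the lines spanned by the vectors $\m v_j$, so it is a system on a product of projective spaces. The necessary tools are introduced first.

\subsection{Euler Numbers and Dimension Counting}
Consider a smooth complex vector bundle of rank $D$ over a compact complex manifold $\mathcal X$ of dimension $D$. Its Euler number $e$ is the integral of its top Chern class. A zero of a smooth section is \emph{regular} if the real derivative there is invertible, and its sign is the sign of the determinant of that derivative. The following facts are standard \cite{BT,Hirsch}.
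\begin{itemize}
\item[(F1)] If $e\ne0$, every continuous section has a zero. If all zeros of a smooth section are regular, they are finite in number and their signs add up to $e$.
\item[(F2)] Let a smooth homotopy of sections be transverse to zero on $\mathcal X\times(0,1)$, with only regular zeros at times $0$ and $1$. Its zero set is then a compact one-dimensional manifold whose boundary consists of those zeros. If both ends of an arc lie at the same time, they have opposite signs.
\item[(F3)] If a smooth family of sections is transverse to zero jointly in the point and the parameter, then almost every member is transverse to zero. This also holds on open subsets of the product, and on noncompact manifolds.
\end{itemize}
Dyson's identity \cite{Good} is also needed. For independent uniform points $z_1,\dots,z_S$ on the unit circle, it states that
\begin{equation}\label{dyson}
E\Big\{\prod_{i<j}|z_i-z_j|^{2p}\Big\}=\frac{(pS)!}{(p!)^S}.
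\end{equation}

The first lemma says that two vectors can split the cost of their mutual constraints equally, provided that the number of these constraints is even.

\begin{lemma}\label{euler}
Let $a_{ij}=a_{ji}\ge0$ be integers, and let $F_1,\dots,F_S$ be finite-dimensional complex vector spaces with
\begin{equation}\label{dimF}
\dim F_j\ge1+\sum_{i\ne j}a_{ij}.
\end{equation}
For each $i<j$, let $2a_{ij}$ sesquilinear forms on $F_i\times F_j$ be given. Then there are nonzero $\m v_j\in F_j$ at which all the forms vanish. If all $a_{ij}=p$ and equality holds in (\ref{dimF}), the forms make up a section of a bundle with Euler number $\pm(pS)!/(p!)^S$.
\end{lemma}
\begin{proof}See Appendix \ref{A}.\end{proof}

A user who hears $s$ of the $S$ subchannels imposes
\begin{equation}
c_k(s)=s(s-1)/2+(S-s)M_k
\end{equation}
complex equations. The second lemma rules out overdetermined systems, in the manner of \cite{BCT}.

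\begin{lemma}\label{count}
Fix a pattern and nonzero subspaces $E_j\subset\C^N$ with
\begin{equation}\label{over}
\sum_{j=1}^S(\dim E_j-1)<\sum_{k=1}^Kc_k(|\cS_k|).
\end{equation}
Then, almost surely, there is no $K$-user GSVD with this pattern such that $\m v_j\in E_j$ for all $j$.
\end{lemma}
\begin{proof}See Appendix \ref{B}.\end{proof}

\subsection{The Results of Antenna Thresholds}
For a given pattern, define the load of subchannel $j$ as
\begin{equation}
L_j=\frac12\sum_{k:\,j\in\cS_k}(|\cS_k|-1)+\sum_{k:\,j\notin\cS_k}M_k.
\end{equation}

\begin{theorem}\label{pattern}
Fix a pattern with $|\cS_k|\le M_k$ for all $k$.
\begin{itemize}
\item[(a)] If $N<1+\frac1S\sum_jL_j$, then almost surely there is no $K$-user GSVD with this pattern.
\item[(b)] Let $K$ be even and $\cS_{2c-1}=\cS_{2c}$ for $c=1,\dots,p$. If $N\ge1+\max_jL_j$, then almost surely there is one.
\end{itemize}
\end{theorem}
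\begin{proof}See Appendix \ref{Cc}.\end{proof}

The two conditions are complementary for every paired pattern with equal loads. The main result concerns subchannels shared by all users.

\begin{theorem}\label{main}
Let $1\le S\le\min_kM_k$, and let $\pi_S$ be the probability that a $K$-user GSVD of order $S$ exists. For arbitrary LoS matrices:
\begin{itemize}
\item[(a)] $\pi_S=1$ if $N\ge\lceil K/2\rceil(S-1)+1$.
\item[(b)] $\pi_S>0$ if and only if $N\ge K(S-1)/2+1$.
\end{itemize}
In particular, for even $K$ the largest order is almost surely
\begin{equation}
S_{\max}=\min\{M_1,\dots,M_K,\lceil2N/K\rceil\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{D}.\end{proof}

For odd $K$ there is a window between the two thresholds. Theorem \ref{full} below shows that $0<\pi_S<1$ throughout this window when all $M_k\ge N$.

\subsection{The Approach to Obtain $\m V$}
Under the condition of Theorem \ref{main}(a), one may use only $p(S-1)+1$ antennas and, if $K$ is odd, add a fictitious user with an independent Gaussian channel. It is therefore assumed in this subsection that $K=2p$ and $N=p(S-1)+1$.

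Identify $\m v\in\C^N$ with the polynomial $v(x)$ of degree less than $N$ that has these coefficients. Define positive definite matrices $\m A_1,\dots,\m A_K$ by
\begin{equation}\label{start}
\m u^H\m A_k\m v=\sum_{r=1}^{pS}r^{k-1}\,\overline{u(r)}\,v(r).
\end{equation}
The process is a probability-one homotopy in the sense of \cite{CMY}, and it has three steps:
\begin{itemize}
\item Partition $\{1,\dots,pS\}$ into sets $G_1,\dots,G_S$ of size $p$, and set
\begin{equation}\label{part}
v_j(x)=\prod_{r\notin G_j}(x-r).
\end{equation}
These vectors solve (\ref{sys}) with $\m A_k$ in place of $\m W_k$.
\item Draw independent $N\times N$ standard complex Gaussian matrices $\m Z_k$, and for $0\le\tau\le1$ set
\begin{equation*}
\m W_k(\tau)=(1-\tau)\m A_k+\tau\m W_k+\tau(1-\tau)\m Z_k^H\m Z_k.
\end{equation*}
\item Starting from (\ref{part}) at $\tau=0$, follow by arc length the curve of solutions $(\m V,\tau)$ of (\ref{sys}) for $\m W_k(\tau)$. Normalize the columns at its end.
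\end{itemize}
Two decompositions are called equivalent if they differ only in the order and the phases of their columns.

\begin{theorem}\label{path}
Let $K=2p$, $N=p(S-1)+1$ and $2\le S\le\min_kM_k$.
\begin{itemize}
\item[(a)] Almost surely, the number of inequivalent $K$-user GSVDs of order $S$ is finite and at least
\begin{equation}\label{num}
\frac{(pS)!}{(p!)^S\,S!}.
\end{equation}
If all $M_k\ge N$, equality holds with positive probability.
\item[(b)] Almost surely, for every starting partition, the curve is a smooth compact arc that ends at $\tau=1$ in a $K$-user GSVD of order $S$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{E}.\end{proof}

For $K=2$, the value of (\ref{num}) is one, in agreement with the uniqueness of the classical GSVD. No bound on the length of the arc is claimed.

\section{The Special Case of Full Column Rank}
When $M_k\ge N$ for all $k$, existence holds for every channel of full rank, and the threshold is exact for odd $K$ as well. Symbol extensions can also be included. An extension of length $T$ replaces $\m H_k$ by $\mathrm{blkdiag}\{\m H_k(1),\dots,\m H_k(T)\}$, where the blocks may be equal or different.

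\begin{theorem}\label{full}
Let $M_k\ge N$ for all $k$.
\begin{itemize}
\item[(a)] Any $\m H_1,\dots,\m H_K$ of rank $N$ have a $K$-user GSVD of order $\lceil N/p\rceil$. For odd $K$, the columns of $\m V$ can be chosen orthonormal.
\item[(b)] There is a nonempty open set $\mathcal U$ of such $K$-tuples with the following property. For every $T\ge1$ and every extension formed from $T$ tuples in $\mathcal U$, the order of any $K$-user GSVD satisfies
\begin{equation}\label{ext}
S\le T(N+p-1)/p.
\end{equation}
In particular, $S\le\lceil N/p\rceil$ when $T=1$.
\item[(c)] Under Rician fading, $\pi_S=1$ if and only if $N\ge p(S-1)+1$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{F}.\end{proof}

\begin{corollary}\label{herm}
For any $K-1$ Hermitian $N\times N$ matrices, there is a subspace of dimension $\lceil N/\lceil K/2\rceil\rceil$ on which their compressions commute. This dimension is optimal for all $N\ge1$ and $K\ge2$.
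\end{corollary}
\begin{proof}
Shift the matrices by multiples of $\m I$ to make them positive definite, call them $\m W_2,\dots,\m W_K$, and set $\m W_1=\m I$. Hermitian compressions commute exactly when they are diagonal in a common orthonormal basis. Now apply Theorem \ref{full}(a) and (b), noting that the example in Appendix \ref{F} has $\m W_1=\m I$.
\end{proof}

In the language of zero-error quantum communication \cite{DSW}, the least independence number of a noncommutative graph in $\C^{N\times N}$ of dimension at most $K$ is thus exactly $\lceil N/p\rceil$. The argument of \cite{KLV} gives the lower bound $\lceil N/K\rceil$.

\begin{remark}\label{gain}
The gains can be bounded uniformly in the LoS when $M_k>N$. The vectors $\m W_k^{1/2}\m v_j/\sigma_{k,j}$ are orthonormal, so $\sum_j\sigma_{k,j}^{-2}\le\mathrm{Tr}\{\m W_k^{-1}\}$. Each diagonal entry of $\m W_k^{-1}$ is the inverse squared distance from one column of $\m H_k$ to the span of the others. Given the other columns, this squared distance is a noncentral chi-square variable, which stochastically dominates a $\mathrm{Gamma}(M_k-N+1,1)$ variable. Hence $E\{\mathrm{Tr}\{\m W_k^{-1}\}\}\le N/(M_k-N)$. Since $\log(1+a/x)$ is convex and decreasing in $x$, any measurable choice of a decomposition of order $S\le\lceil N/p\rceil$ satisfies, at total power $\rho$,
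\begin{equation*}
E\Big\{\sum_{j}\log\Big(1+\frac{\rho\sigma_{k,j}^2}{S}\Big)\Big\}\ge S\log\Big(1+\rho\frac{M_k-N}{N}\Big).
\end{equation*}
\end{remark}

\section{Numerical Results}
The values in this section are exact evaluations of the formulas above. Table \ref{tab} lists the numbers of transmit antennas for four shared subchannels. For example, eight users with four antennas each can be diagonalized completely with $13$ transmit antennas, and almost surely not with $12$.

\begin{table}[t]
\centering
\caption{Transmit antennas for $S=4$ and $M_k\ge4$}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
$K$&Thm.~\ref{main}(b)&Thm.~\ref{main}(a)&$(K-1)(S-1)+1$&(\ref{num})\\\hline
2&4&4&4&1\\
3&6&7&7&--\\
4&7&7&10&105\\
5&9&10&13&--\\
6&10&10&16&15400\\
8&13&13&22&2627625\\\hline
\end{tabular}
\end{table}

The smallest instance of the window is $K=S=3$ and $N=M_k=4$. Three $4\times4$ Rician channels almost surely share two subchannels and almost surely cannot share four. They can share three with a probability strictly between zero and one.

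The results can also be compared with time sharing among $p$ pairs, as suggested in \cite{Rao}. If all $M_k=M$ and $N\ge p(M-1)+1$, pairing lets each user hear $M/p$ subchannels per channel use. The $K$-user GSVD lets each user hear all $M$, which is a $p$-fold gain in dimensions for common messages. If all $M_k\ge N$, pairing already gives $N/p$, and by (\ref{ext}) no joint diagonalization can guarantee $N/p+1$.

\section{Conclusion}
In this paper, the GSVD was extended to $K$ users. For Rician fading, the largest number of shared scalar subchannels was determined for even $K$, and the exact range in which a given number occurs with positive probability was determined for every $K$. For channels of full column rank, the optimal guarantee was shown to be $\lceil N/\lceil K/2\rceil\rceil$. Three questions were not settled: the value of $\pi_S$ inside the window for odd $K$ (including whether it is below one when some $M_k<N$), the effect of symbol extensions outside $\mathcal U$, and the complexity of computing the precoder.

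\appendices

\section{Proof of Lemma \ref{euler}}\label{A}
By passing to subspaces, assume that $\dim F_j=1+n_j$, where $n_j=\sum_{i\ne j}a_{ij}$. Let $\mathcal X=\prod_j\mathbb P(F_j)$. Let $\mathcal L_j$ be the tautological line bundle of the $j$-th factor, and let $x_j$ be the first Chern class of $\mathcal L_j^*$. The cohomology ring of $\mathcal X$ is $\mathbb Z[x_1,\dots,x_S]/(x_1^{n_1+1},\dots,x_S^{n_S+1})$, and integration extracts the coefficient of $\prod_jx_j^{n_j}$.

A form that is antilinear on $F_i$ and linear on $F_j$ is a smooth section of $(\overline{\mathcal L}_i\otimes\mathcal L_j)^*$, whose first Chern class is $x_j-x_i$. All the forms together are a section of the direct sum of these line bundles. The sum has rank $2\sum_{i<j}a_{ij}=\dim_{\C}\mathcal X$ and top Chern class $\prod_{i<j}(x_j-x_i)^{2a_{ij}}$. Its Euler number is therefore the constant term of
\begin{equation*}
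\prod_{i<j}\left(\frac{(x_j-x_i)^2}{x_ix_j}\right)^{a_{ij}}.
\end{equation*}
The constant term is the average over the torus, where $(z_j-z_i)^2/(z_iz_j)=-|z_i-z_j|^2$. Hence
\begin{equation*}
|e|=E\Big\{\prod_{i<j}|z_i-z_j|^{2a_{ij}}\Big\}>0.
\end{equation*}
The lemma follows from (F1) and (\ref{dyson}).

\section{Proof of Lemma \ref{count}}\label{B}
Let $\mathcal O_k$ be the set of $M_k\times S$ matrices whose columns in $\cS_k$ are nonzero and mutually orthogonal, and whose other columns vanish. The map $\m Y\mapsto\m Y^H\m Y$ into the Hermitian matrices is a submersion at every $\m Y$ of full column rank. Thus $\mathcal O_k$ is empty or a real submanifold of codimension $2c_k(|\cS_k|)$.

Rescale each $\m v_j\in E_j$ so that one of its coordinates is one. There are finitely many choices of these coordinates. For each choice, the matrices $\m V$ of rank $S$ form a manifold, possibly empty, of real dimension $2\sum_j(\dim E_j-1)$.

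For such $\m V$, the linear map $\m H_k\mapsto\m H_k\m V$ is onto. Hence the set of $(\m V,\m H_1,\dots,\m H_K)$ with $\m H_k\m V\in\mathcal O_k$ for all $k$ is a submanifold of codimension $2\sum_kc_k(|\cS_k|)$. By (\ref{over}), its dimension is smaller than that of the channel space. Its projection to that space therefore has measure zero, which proves the lemma.

\section{Proof of Theorem \ref{pattern}}\label{Cc}
Exchanging the order of summation gives
\begin{equation}\label{sumL}
\sum_jL_j=\sum_kc_k(|\cS_k|).
\end{equation}
Part (a) is thus Lemma \ref{count} with $E_j=\C^N$.

For part (b), let $a_{ij}$ be the number of $c$ with $i,j\in\cS_{2c}$. Then
\begin{equation*}
L_j=\sum_{i\ne j}a_{ij}+\sum_{k:\,j\notin\cS_k}M_k,
\end{equation*}
which is an integer. Let $E_j$ be spanned by the first $L_j+1\le N$ coordinate vectors, and set
\begin{equation*}
F_j=E_j\cap\bigcap_{k:\,j\notin\cS_k}\ker\m H_k.
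\end{equation*}
These spaces satisfy (\ref{dimF}). Apply Lemma \ref{euler} to the $2a_{ij}$ forms $\m v_i^H\m W_k\m v_j$ with $i,j\in\cS_k$. The other forms vanish on $F_i\times F_j$, so this gives unit vectors $\m v_j\in F_j$ that solve (\ref{sys}).

It remains to show that, almost surely, every such solution has all the required gains positive. Each $j$ belongs to some $\cS_k$, and $|\cS_k|\le M_k$, so $L_j+1\le\sum_kM_k$. The stacked channel matrix is therefore almost surely injective on every $E_j$. The sets
\begin{equation*}
\cS_k'=\{j:\m H_k\m v_j\ne\m 0\}\subset\cS_k
\end{equation*}
then form a pattern, and $\m V$ is a $K$-user GSVD with that pattern. For $1\le s\le M_k$,
\begin{equation*}
c_k(s-1)-c_k(s)=M_k-s+1>0.
\end{equation*}
If $\cS_k'\ne\cS_k$ for some $k$, then (\ref{sumL}) shows that the smaller pattern satisfies (\ref{over}). There are finitely many patterns, and the spaces $E_j$ are deterministic. By Lemma \ref{count}, almost surely no smaller pattern occurs. This proves the theorem.

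\section{Proof of Theorem \ref{main}}\label{D}
For order $S$, every load equals $K(S-1)/2$. Theorem \ref{pattern} gives the necessity in (b), and it gives (a) for even $K$. For odd $K$, add an independent Gaussian user with $S$ antennas. Part (a) then follows from Fubini's theorem, the feasible set being semialgebraic and hence measurable. The formula for $S_{\max}$ follows from $1+\lfloor(N-1)/p\rfloor=\lceil N/p\rceil$.

It remains to prove that $\pi_S>0$ when $K$ is odd, $S\ge2$ and
\begin{equation}\label{rows}
N-S\ge(K-2)(S-1)/2.
\end{equation}
By the implicit function theorem, it suffices to find one channel and one decomposition of order $S$ at which the derivative of (\ref{sys}) with respect to $\m V$ is onto.

\emph{Step 1: the derivative.} Let $t_i=i$ and $\m D_k=\mathrm{diag}\{t_1^{k-1},\dots,t_S^{k-1}\}$. For matrices $\m C_k\in\C^{(N-S)\times S}$ chosen below, take
\begin{equation*}
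\m H_k=\begin{pmatrix}\m D_k^{1/2}&\m D_k^{-1/2}\m C_k^H\\\m O&\m O\end{pmatrix},\qquad
\m V=\begin{pmatrix}\m I_S\\\m O\end{pmatrix}.
\end{equation*}
Then $\m V^H\m W_k\m V=\m D_k$, and $\m W_k\m V$ is $\m D_k$ stacked on $\m C_k$. A real linear functional on the target of (\ref{sys}) is given by Hermitian matrices $\bL_k$ with zero diagonals. On the derivative in the direction $\dot{\m V}$, it takes the value $2\,\mathrm{Re}\,\mathrm{Tr}\{\dot{\m V}^H\sum_k\m W_k\m V\bL_k\}$. The derivative is thus onto if
\begin{equation}\label{coker}
\sum_k\m D_k\bL_k=\m O,\qquad\sum_k\m C_k\bL_k=\m O
\end{equation}
forces all $\bL_k$ to vanish.

Set $\bL(t)=\sum_kt^{k-1}\bL_k$. The first equation says that $\Lambda_{ij}(t_i)=0$, and Hermitian symmetry gives $\Lambda_{ij}(t_j)=0$. Hence
\begin{equation*}
\Lambda_{ij}(t)=(t-t_i)(t-t_j)Y_{ij}(t),
\end{equation*}
where $\m Y(t)$ has degree at most $K-3$, Hermitian coefficients and zero diagonal.

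Choosing one row of $(\m C_1,\dots,\m C_K)$ amounts to choosing arbitrary linear functionals $\phi_1,\dots,\phi_S$ on the polynomials of degree less than $K$. That row imposes $\sum_i\phi_i(\Lambda_{ij})=0$ for all $j$.

\emph{Step 2: reduction to a constant matrix.} Fix $(K-3)/2$ distinct points $z$ in the open upper half-plane. For each of them, use $S-1$ rows with
\begin{equation*}
\phi_i(f)=t_i^l\,f(z)/(z-t_i),\qquad l=0,\dots,S-2.
\end{equation*}
They give $\sum_{i\ne j}t_i^lY_{ij}(z)=0$. This is a Vandermonde system, so $\m Y(z)=\m O$, and also $\m Y(\bar z)=\m Y(z)^H=\m O$. Therefore $\m Y(t)=g(t)\m X$, where $g(t)=\prod_z(t-z)(t-\bar z)$ and $\m X$ is a constant Hermitian matrix with zero diagonal.

By (\ref{rows}), at least $m=\lfloor S/2\rfloor$ rows remain. The polynomials $(t-t_i)g(t)$ and $t(t-t_i)g(t)$ are linearly independent. For any affine maps $\m f_i:\mathbb R\to\C^m$, these rows can thus be chosen to impose
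\begin{equation}\label{aff}
\sum_i\m f_i(t_j)X_{ij}=\m 0\quad\text{for all }j.
\end{equation}

\emph{Step 3: choice of the maps.} It is shown by induction on $m$ that, for $S=2m+1$, suitable maps force $\m X=\m O$. The case $S=2m$ follows by appending a zero row and column to $\m X$. For $m=0$ there is nothing to prove.

Suppose that $\m f_1,\dots,\m f_S$ work for $S=2m+1$, and write $\alpha=S+1$ and $\beta=S+2$. The property is open in the maps, and the values $\m f_i(t_\alpha)$ and $\m f_i(t_\beta)$ can be varied independently. After a small perturbation, there are therefore scalars $\gamma_i$ such that the $S$ vectors
\begin{equation}\label{basis}
\Big(\m f_i(t_\alpha),\ \frac{\m f_i(t_\beta)}{t_i-t_\alpha},\ \gamma_i\Big)\in\C^{2m+1}
\end{equation}
are linearly independent. Use the new maps $(\m f_i(t),\gamma_i)$ for $i\le S$, the map $(\m 0,1)$ for $i=\alpha$, and the map $(\m 0,t-t_\alpha)$ for $i=\beta$. Then (\ref{aff}) gives, in turn:
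\begin{itemize}
\item From the first $m$ coordinates for $j\le S$: $X_{ij}=0$ for all $i,j\le S$.
\item From the last coordinate for $j\le S$, after conjugation: $X_{j\beta}=-X_{j\alpha}/(t_j-t_\alpha)$.
\item From all coordinates for $j=\alpha$ and the first $m$ for $j=\beta$: the combination of the vectors (\ref{basis}) with coefficients $X_{i\alpha}$ vanishes. Hence $X_{i\alpha}=X_{i\beta}=0$ for $i\le S$.
\item From the last coordinate for $j=\beta$: $X_{\alpha\beta}=0$.
\end{itemize}
This completes the induction. Thus (\ref{coker}) has only the zero solution, and the theorem is proved.

\section{Proof of Theorem \ref{path}}\label{E}
Regard (\ref{sys}) as a section over $\mathcal X=(\C\mathbb P^{N-1})^S$. By Lemma \ref{euler}, $|e|=(pS)!/(p!)^S$.

\emph{Step 1: the zeros of the starting system.} Identify the polynomials of degree less than $pS$ with $\C^{pS}$ by evaluation at $1,\dots,pS$. Let nonzero $v_1,\dots,v_S$ solve (\ref{sys}) for the matrices (\ref{start}). Each space
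\begin{equation*}
F_j=\{qv_j:\deg q<p\}\subset\C^{pS}
\end{equation*}
has dimension $p$. The equations with $k\le2p-1$ make these spaces mutually orthogonal, so they span $\C^{pS}$. Together with the equations for $k=2p$, they also show that $\mathrm{diag}\{1,\dots,pS\}$ maps $F_j$ into the orthogonal complement of every other $F_i$, and hence into $F_j$.

This diagonal matrix has distinct eigenvalues. Thus $F_j$ is spanned by the coordinate vectors of a set $G_j$ of size $p$, and the sets $G_j$ form a partition. The polynomial $v_j$ vanishes at the $N-1$ points outside $G_j$, so it is a multiple of (\ref{part}). Conversely, the vectors (\ref{part}) have disjoint supports in $\C^{pS}$ and solve the system. The number of zeros is therefore exactly $|e|$.

\emph{Step 2: their signs.} A tangent vector $(\dot v_j)$ in the kernel of the derivative satisfies, for $i\ne j$ and $k=1,\dots,2p$,
\begin{equation*}
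\sum_{r\in G_j}r^{k-1}\overline{\dot v_i(r)}v_j(r)+\sum_{r\in G_i}r^{k-1}\overline{v_i(r)}\dot v_j(r)=0.
\end{equation*}
This is a Vandermonde system on $2p$ distinct nodes. Hence $\dot v_j$ vanishes on $G_i$ for all $i\ne j$, so it is a multiple of $v_j$ and represents the zero tangent vector. All zeros are thus regular. Since there are $|e|$ of them, (F1) shows that they all have the same sign.

\emph{Step 3: part (a).} In Appendix \ref{Cc}, the present parameters give $E_j=F_j=\C^N$. Almost surely, every zero for the actual channel is therefore a decomposition of order $S$. On the open set where all $\m H_k\m V$ have rank $S$, the derivative of (\ref{sys}) with respect to the channels is onto, as in Appendix \ref{B}. By (F3), almost surely all zeros are regular. By (F1), their number is finite and at least $|e|$. The $S!$ column permutations act freely on them, which gives (\ref{num}).

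If all $M_k\ge N$, there are channels with $\m W_k=\m A_k$. By regularity and the compactness of $\mathcal X$, all nearby channels have exactly $|e|$ zeros.

\emph{Step 4: part (b).} Fix a channel for which all zeros are regular decompositions of order $S$. For $0<\tau<1$, the matrices $\m W_k(\tau)$ are positive definite, so every zero $\m V$ has rank $S$. The derivative of the equations with respect to the positive definite parameters $\m Z_k^H\m Z_k$ is then onto. These parameters have a density, so by (F3) the homotopy is almost surely transverse to zero.

By (F2), each starting zero is an end of a compact arc. The other end cannot lie at $\tau=0$, where all signs agree. It therefore lies at $\tau=1$, and the theorem is proved.

\section{Proof of Theorem \ref{full}}\label{F}
For (a), the order $S=\lceil N/p\rceil$ satisfies $N\ge p(S-1)+1$. If $K$ is odd, add $\m W_{K+1}=\m I$. Lemma \ref{euler} with $F_j=\C^N$ and $a_{ij}=p$ gives a solution of (\ref{sys}) for all $2p$ forms. The gains are positive because every $\m W_k$ is positive definite.

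For (b), an analogue of the inertia bound for independent sets in graphs \cite{BH} is used. Let $\m J:\C^p\otimes\C^N\to\C^{N+p-1}$ be the linear map that sends $\m q\otimes\m v$ to the coefficients of the polynomial $q(x)v(x)$. A product of nonzero polynomials is nonzero. By compactness, there is $\delta>0$ such that
\begin{equation}\label{conv}
\|\m J(\m q\otimes\m v)\|^2\ge2\delta\|\m q\|^2\|\m v\|^2.
\end{equation}

Let $\m R$ be the $N\times N$ lower shift matrix. Every $N\times N$ block of $\m J^H\m J$ is $\m R^l$ or its adjoint, with $0\le l<p$. Set $\m W_1^0=\m I$ and, for $1\le l<p$,
\begin{align*}
\m W^0_{2l}&=3\m I+\m R^l+(\m R^l)^H,\\
\m W^0_{2l+1}&=3\m I+\mathrm i\,(\m R^l-(\m R^l)^H).
\end{align*}
If $K$ is even, also set $\m W_K^0=\m I$. These matrices are positive definite, and their complex span contains every block of $\m J^H\m J-\delta\m I$. Hence
\begin{equation*}
\m B^0:=\m J^H\m J-\delta\m I=\sum_k\m C_k\otimes\m W_k^0
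\end{equation*}
for some $p\times p$ matrices $\m C_k$. Taking Hermitian parts, they may be assumed Hermitian.

Let $\mathcal U$ consist of the channels of full column rank for which $\m B=\sum_k\m C_k\otimes\m W_k$ satisfies $\|\m B-\m B^0\|<\delta$ in operator norm. This set is open, and it is nonempty since $M_k\ge N$. On $\mathcal U$, the matrix $\m B$ has two properties:
\begin{itemize}
\item It is negative definite on $\ker\m J$, so it has at most $N+p-1$ positive eigenvalues.
\item By (\ref{conv}), its quadratic form is positive on every nonzero product vector $\m q\otimes\m v$.
\end{itemize}

Now consider an extension formed from $T$ tuples in $\mathcal U$, with Gram matrices $\widehat{\m W}_k$. Up to a permutation, $\widehat{\m B}=\sum_k\m C_k\otimes\widehat{\m W}_k$ is a direct sum of $T$ such matrices. It has at most $T(N+p-1)$ positive eigenvalues, and it is again positive on nonzero product vectors.

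Let $\m V$ be a decomposition of order $S$ of the extension. All $\m V^H\widehat{\m W}_k\m V$ are diagonal, so $(\m I_p\otimes\m V)^H\widehat{\m B}(\m I_p\otimes\m V)$ is the direct sum over $j$ of the forms
\begin{equation*}
\m q\mapsto(\m q\otimes\m v_j)^H\widehat{\m B}(\m q\otimes\m v_j)
\end{equation*}
on $\C^p$. Each of them is positive definite. Thus $\widehat{\m B}$ has at least $pS$ positive eigenvalues, which proves (\ref{ext}). For $T=1$, note that $\lfloor(N+p-1)/p\rfloor=\lceil N/p\rceil$.

Finally, Rician channels have full column rank almost surely and lie in $\mathcal U$ with positive probability. This gives (c), and the theorem is proved.

\end{document}
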